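# Number of Assets Never Sold Short under Budget and Investment Concentration Constraints: A Limit Law without Self-Averaging

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the mean-variance model with $N$ assets, $p$ scenarios and independent standard normal return rates. We follow the optimal portfolio as its prescribed investment concentration is raised from $1$ to infinity, and count the assets that stay long throughout. If $p/N\to\alpha\in(1,\infty)$, this number divided by $(1-\alpha^{-1/2})^{1/8}N^{15/16}$ converges in distribution. The limit is a positive, non-constant functional of the Airy$_1$ point process with Gaussian marks, and does not depend on $\alpha$. If $p-N\ge0$ is fixed, an analogous law holds at scale $N^{13/16}$ with the Bessel process. The count is therefore not self-averaging. The main step is a factorization theorem for the persistence probabilities of a class of nonstationary Gaussian processes.

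## I. Introduction

The mean-variance model of Markowitz [1] becomes a quenched disordered system once its risk is computed from random scenarios, and statistical mechanics has produced many explicit results for it. Shinzato [2] used replica analysis to find the minimal risk when both the budget and the investment concentration $\tau$ are prescribed. Fyodorov and Tublin [3] counted the stationary points of an equivalent least-squares problem on a sphere. Kondor et al. [4] treated a ban on short selling.

These works examine one set of constraints at a time. However, the model of [2] defines a whole path of optimal portfolios, which starts from equal weights at $\tau=1$. How many assets are never sold short along this path? Is this number self-averaging, as the minimal risk is?

This turns out to be a persistence problem, that is, a question about the probability that a Gaussian process keeps its sign. Gaussian power series are known to arise from matrix resolvents [5, 6], and their persistence has been studied in depth. Dembo et al. [7] proved power-law decay for random polynomials. Dembo and Mukherjee [8] gave criteria under which the exponent survives a perturbation of the covariance. Poplavskyi and Schehr [9] found the exponent $3/16$, and Gebert and Poplavskyi [10] obtained the corresponding exponent for truncated orthogonal matrices. FitzGerald et al. [11] determined the asymptotics, including the constant, for the Gaussian power series itself.

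Those results do not decide self-averaging. Comparisons of exponents lose a factor $N^{o(1)}$, while the exact formulas use a Pfaffian structure of the unperturbed process. Our covariance is random, and it differs from that of the power series at leading order near the end of the path. We show that the two ends of the path contribute separate factors to the persistence probability, and deduce a limit law for the count.

Section II gives the model and the results. Section III reduces the count to a persistence probability, and Section IV proves the factorization. Section V combines the two, and Section VI summarizes the results and lists open problems.

## II. Mean-Variance Model with Varying Concentration

Let $X=(x_{i\mu})$ be an $N\times p$ matrix of independent standard normal return rates, with $p\ge N$. The portfolio $w(\tau)$ minimizes
$$\mathcal H(w)=\frac1{2N}|X^{\rm T}w|^2\quad\text{subject to}\quad\sum_iw_i=N,\qquad\sum_iw_i^2=N\tau .$$
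Almost surely it is unique for all $\tau\ge1$ (Section III A). For $\tau\in(1,\infty]$, define
$$S_N(\tau)=\#\{i:\ w_i(\tau')>0\text{ for all }1\le\tau'<\tau\}.$$

Put $n=N-1$, $a=\sqrt{(p-1)/n}$ and $\lambda_\pm=(a\pm1)^2$. We treat two cases, each with a scale $h$:

- **(S)** $p/N\to\alpha\in(1,\infty)$, and $h=(1-1/a)^{2/3}n^{-1/3}$.
- **(H)** $p-N=d\ge0$ is fixed, and $h=1/n$.

Let $e=(1,\dots,1)^{\rm T}$, and let $\lambda_1<\dots<\lambda_n$ be the eigenvalues of the compression of $XX^{\rm T}/n$ to $e^\perp$. This is a real Wishart matrix. Set
$$\zeta_j^N=\frac{\lambda_j-\lambda_-}{ah^2},\qquad\gamma_j^N=\frac{\lambda_j}{na^2h^3}.$$
It is known that any finite number of these pairs converge jointly in law to pairs $(\zeta_j,\gamma_j)$, with $\zeta_1<\zeta_2<\cdots\to\infty$. In case (S), $(-\zeta_j)$ is the Airy$_1$ point process and $\gamma_j=1$ [12]. In case (H), the limits $\gamma_j>0$ of $n^2\lambda_j$ form the real hard-edge (Bessel) process, and $\zeta_j=\gamma_j-d^2/4$ [13].

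Let $\eta_j,\xi_j$ be further independent standard normal variables, and let $\mathbb P_\xi$ denote probability over the $\xi_j$ alone. Define
$$\Xi=\lim_{K\to\infty}K^{3/32}\;\mathbb P_\xi\Big(\sum_{j\ge1}\frac{\sqrt{\gamma_j}\,\eta_j\xi_j}{\zeta_j+y}>0\ \text{ for all }y\in(-\zeta_1,K]\Big).\tag{1}$$

We also need the stationary process $Z(t)=\operatorname{sech}t\sum_{j\ge0}\xi_j\tanh^jt$, whose covariance is $\operatorname{sech}(t-t')$. By [11, Section 3.1], the probability that $\sum_j\xi_j\rho^j$ has no zero in $[-1+2\epsilon,1-2\epsilon]$ is asymptotic to a positive constant times $\epsilon^{3/8}$. Equivalently,
$$\Pi(T):=\mathbb P(Z>0\text{ on }[0,T])\sim c_0e^{-3T/8},\qquad c_0>0.\tag{2}$$
Section IV shows that the following absolute constant exists in $(0,\infty)$:
$$A_*=\lim_{T\to\infty}\mathbb P\big(Z(t)+1/\sinh t>0\text{ on }(0,T]\big)/\Pi(T).$$

**Theorem 1.** *In cases (S) and (H), the limit (1) exists in $(0,\infty)$ almost surely, and its law has unbounded support. Moreover,*
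$$\frac{S_N(\infty)}{N(h/2)^{3/16}}\longrightarrow A_*\,\Xi\qquad\text{in distribution.}$$

Here $Nh^{3/16}\sim(1-\alpha^{-1/2})^{1/8}N^{15/16}$ in case (S), and $Nh^{3/16}\sim N^{13/16}$ in case (H). The next theorem shows that the randomness has not yet appeared when $1\ll\tau\ll1/h$.

**Theorem 2.** *In cases (S) and (H), if $\tau_N\to\infty$ and $h\tau_N\to0$, then $S_N(\tau_N)/\big(N(4\tau_N)^{-3/16}\big)\to A_*c_0$ in probability.*

We use three classical facts about a continuous centered Gaussian process $V$ and a function $b$, which we call a barrier.

- For fixed variances, $\mathbb P(V+b>0)$ increases with the correlations (Slepian's inequality [14]).
- If all correlations are nonnegative, increasing events are positively correlated (association [15]).
- The map $b\mapsto\mathbb P(V+b>0)$ is log-concave [16].

## III. Spectral Analysis

### A. The optimal portfolio

Write the projection of $X$ onto $e^\perp$ as $\sum_j\sqrt{n\lambda_j}\,u_jv_j^{\rm T}$, with the signs of the singular pairs chosen at random. The vector $X^{\rm T}e/\sqrt N$ is standard normal and independent of this projection. Hence the variables $\eta_j=v_j\cdot X^{\rm T}e/\sqrt N$ are independent standard normals, independent of $\lambda$. By rotation invariance, $(u_j)$ is a Haar basis of $e^\perp$ independent of $(\lambda,\eta)$.

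For $w=e+\sum_jc_ju_j$ we have
$$2N\mathcal H=\sum_j(\sqrt N\eta_j+\sqrt{n\lambda_j}\,c_j)^2+\text{const},\qquad|c|^2=N(\tau-1).$$
For $\theta<\lambda_1$, the Lagrange function $2N\mathcal H-n\theta|c|^2$ is strictly convex. Its minimizer is therefore the unique optimum at its own concentration. This gives
$$w_i=1+\frac1{\sqrt n}\sum_j\frac{\sqrt{\lambda_j}\,\eta_j}{\lambda_j-\theta}\,U_{ij},\qquad\tau=1+\frac1n\sum_j\frac{\lambda_j\eta_j^2}{(\lambda_j-\theta)^2},\tag{3}$$
where $U_{ij}=-\sqrt N\,u_j(i)$. As $\theta$ runs over $(-\infty,\lambda_1)$, $\tau$ increases from $1$ to $\infty$. The vectors $U_i\in\mathbb R^n$ have a rotation-invariant joint law, with $|U_i|^2=n$ and $U_i\cdot U_{i'}=-1$ for $i\ne i'$.

### B. From the count to a probability

Condition on $(\lambda,\eta)$ and fix an interval $I\subset(-\infty,\lambda_1)$. Let $S$ count the assets with $w_i>0$ on $I$, and put
$$Y(\theta)=\frac1{\sqrt n}\sum_j\frac{\sqrt{\lambda_j}\,\eta_j\xi_j}{\lambda_j-\theta},\qquad q(c)=\mathbb P_\xi(c+Y>0\text{ on }I).$$

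**Lemma 3.** *If $q(1/2)\ge n^{-1/4}$, the conditional mean of $\big(S/(Nq(1))-1\big)^2$ is $O(n^{-1/4})$.*

*Proof.* The set $\mathcal K=\{\xi:1+Y>0\text{ on }I\}$ is convex and contains $0$. We have $S=\#\{i:U_i\in\mathcal K\}$ and $q(c)=\mathbb P(\xi\in c\mathcal K)$. Put $\epsilon=n^{-1/3}$. Since $\log q$ is concave, nondecreasing and nonpositive, its slope on $[3/4,\infty)$ is at most $\log n$. Thus
$$q(1+O(\epsilon))=q(1)\big(1+O(\epsilon\log n)\big).$$

Let $\xi,\xi'$ be standard normal vectors with coordinatewise correlation $\epsilon$. Put $U=\sqrt n\,\xi/|\xi|$. Let $U'$ be the vector in the plane of $\xi,\xi'$ with $|U'|^2=n$ and $U\cdot U'=-1$ that lies on the same side of $\mathbb R\xi$ as $\xi'$. Then $(U,U')$ has the law of $(U_1,U_2)$.

Outside an event of probability $O(e^{-cn^{1/3}})$, both $|\xi|$ and $|\xi'|$ lie within a factor $1\pm\epsilon$ of $\sqrt n$, and $0\le\xi\cdot\xi'\le2\epsilon n$. The first property gives $\mathbb P(U\in\mathcal K)=q(1)(1+O(\epsilon\log n))$. Together they give $\xi'=\beta U+\beta'U'$ with $\beta,\beta'\ge0$ and $\beta+\beta'\le1+5\epsilon$. So $U,U'\in\mathcal K$ forces $\xi,\xi'\in(1+5\epsilon)\mathcal K$.

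Gaussian hypercontractivity [17] states that $\mathbb P(\xi,\xi'\in E)\le\mathbb P(\xi\in E)^{2/(1+\epsilon)}$. Hence $\mathbb P(U,U'\in\mathcal K)\le q(1)^2(1+O(\epsilon\log n))$. The mean in question is therefore $O\big(\epsilon\log n+1/(Nq(1))\big)$. ∎

### C. The covariance up to the spectral edge

For $|\rho|<1$, put $z=z(\rho)=(a-\rho)(a-1/\rho)$ and
$$s=\frac1n\sum_j\frac1{\lambda_j-z},\qquad\hat s=\frac1n\sum_j\frac{\eta_j^2}{\lambda_j-z},\qquad s_0=\frac\rho{a-\rho},\qquad D(\rho)=\frac za(\hat s-s_0).$$
The function $D$ is regular at $0$, and $1+z\hat s=a(\rho+D)$. The covariance of $Y$ is the divided difference of $z\hat s(z)$, so
$$\mathbb E_\xi\,Y(z(\rho))Y(z(\rho'))=\frac{\rho\rho'}{1-\rho\rho'}\Big(1+\frac{D(\rho)-D(\rho')}{\rho-\rho'}\Big).\tag{4}$$
Setting $D=0$ gives $\tau=1/(1-\rho^2)$. The multiplier $z(\rho)$ is then twice the $\tau$-derivative of the minimal risk per asset found in [2], with $\alpha=a^2$. We need to control $D$ down to $1-\rho\asymp h$, with no logarithmic loss.

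**Lemma 4.** *For $K\ge1$, with probability at least $1-CK^{-1/2}$, the function $D$ has no pole in $[0,1-Kh]$ and satisfies there*
$$|D^{(j)}(\rho)|\le(1-\rho)^{1-j}\Big(\frac{Kh}{1-\rho}\Big)^{1/4},\qquad0\le j\le4.\tag{5}$$

The proof follows the loop-equation method of Bourgade et al. [18]. Outlying eigenvalues are excluded in the manner of Haagerup and Thorbjørnsen [19].

*Proof. Step 1: the loop equation.* Let $\operatorname{Im}\rho>0$, so that $y=\operatorname{Im}z=a(|\rho|^{-2}-1)\operatorname{Im}\rho>0$. Put $s_1=1/(a\rho-1)$ and
$$Q(s)=zs^2+(z+1-a^2)s+1=z(s-s_0)(s-s_1).$$
The eigenvalue density is proportional to $\prod_{i<j}|\lambda_i-\lambda_j|\prod_j\lambda_j^{n(a^2-1)/2}e^{-n\lambda_j/2}$. Integration by parts along the vector field with components $f\lambda_j/(\lambda_j-z)$ gives, with $s'=ds/dz$,
$$\mathbb E\Big[f\Big(Q(s)+\frac{zs'}n\Big)\Big]=\frac2{n^2}\,\mathbb E\sum_j\frac{\lambda_j}{\lambda_j-z}\,\partial_jf.\tag{6}$$
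Take $f=\overline{Q(s)}$. Using $n^{-1}\sum_j|\lambda_j-z|^{-2}=\operatorname{Im}s/y$ and $|\lambda_j/(\lambda_j-z)|\le2|z|/y$, we get
$$\mathbb E|Q|^2\le\frac{|z|}{ny}\mathbb E\big[|Q|\operatorname{Im}s\big]+\frac{4|z|}{n^2y^2}\mathbb E\big[|Q'(s)|\operatorname{Im}s\big].$$

Put $\delta_i=|s-s_i|$ and $\Gamma=|1-\rho^2|/\operatorname{Im}\rho\ge1$. We have
$$\operatorname{Im}s_1<0,\qquad s_1-s_0=\frac{a(1-\rho^2)}{(a-\rho)(a\rho-1)},\qquad|a\rho-1|\le|a-\rho|.$$
Hence $\operatorname{Im}s\le\delta_1$ and $|s_1-s_0|\le\Gamma|\operatorname{Im}s_1|\le\Gamma\delta_1$. So $\delta_2=\delta_0+|s_1-s_0|$ satisfies $\delta_1\le\delta_2\le3\Gamma\delta_1$.

The inequality for $\mathbb E|Q|^2$ and Young's inequality now give $\mathbb E\delta_0^2\delta_1^2\le C\Gamma(ny)^{-2}\mathbb E\delta_1^2$. Since $\delta_2$ is an increasing function of $\delta_0$, we have $\mathbb E\delta_0^2\,\mathbb E\delta_2^2\le\mathbb E\delta_0^2\delta_2^2$. Therefore
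$$\mathbb E|s-s_0|^2\le C\Gamma^3/(ny)^2.\tag{7}$$
The lower half-disc follows by conjugation.

*Step 2: contours.* Take $r\in\{1,\frac12,\frac14,\dots\}$ with $r\ge h$. Put $\beta=a-1+r$ and $\epsilon_r=\beta^2/(nr^3)$. In both cases (S) and (H), $\epsilon_r\le Ch/r$.

Consider the circles with center $1-3r/4$ and radius $\varrho=r/2$ or $3r/8$. On them, with $\sigma=|\operatorname{Im}\rho|/r$,
$$|\rho|\ge\tfrac18,\qquad|1-\rho^2|\asymp|z'(\rho)|\asymp r,\qquad|\operatorname{Im}z|\asymp r^2\sigma,\qquad|a-\rho|\asymp\beta .$$
Thus (7) reads $\mathbb E|s-s_0|^2\le C\sigma^{-5}/(n^2r^4)$. Cauchy's estimate on a disc of radius $r\sigma/100$ gives $\mathbb E|s'-s_0'|\le C\sigma^{-7/2}/(nr^4)$. To cancel the powers of $\sigma$ we use
$$g(\rho)=\big(1-(\rho-1+3r/4)^2/\varrho^2\big)^5,$$
which satisfies $|g|\le C\sigma^5$ on the circle and $g\ge0$ on its real diameter.

*Step 3: no poles.* Let $\rho_j$ be the solutions of $z(\rho)=\lambda_j$ inside the larger circle. They are real, and
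$$\sum_jg(\rho_j)=-\frac n{2\pi i}\oint g\,(s-s_0)\,z'(\rho)\,d\rho .$$
Equation (6) with $f=1$ gives
$$\mathbb Es-s_0=\frac{\mathbb E(s-s_0)^2+\mathbb Es'/n}{s_1-s_0}=\frac{s_0'}{n(s_1-s_0)}+O\Big(\frac{\sigma^{-5}\beta^2}{n^2r^5}\Big).$$
The first term times $z'(\rho)$ is analytic in the unit disc, so it does not contribute to the integral. Hence $\mathbb E\sum_jg(\rho_j)\le C\epsilon_r$. With probability at least $1-C\epsilon_r$, therefore, $D$ has no pole in the smaller closed disc.

*Step 4: the size of $D$.* We have $\mathbb E|\hat s-s|^2=2\,\mathbb E|\operatorname{Im}s|/(n|\operatorname{Im}z|)$. On the circles, $|\operatorname{Im}s_0/\operatorname{Im}z|\le C/(r\beta^2)$ and $|z|\le C\beta^2$. These give
$$\mathbb E|D|\le C\sigma^{-5/2}\,r\,(\sqrt{\epsilon_r}+\epsilon_r).$$
On the event of Step 3, apply Cauchy's formula to $gD$ on the smaller circle. It bounds $\max_{j\le4}r^{j-1}|D^{(j)}|$ on $[1-r,1-r/2]$ by a variable of mean at most $C(h/r)^{1/2}$. By Markov's inequality, for $r\ge Kh$ the claim fails on this interval with probability at most $CK^{-1/4}(h/r)^{1/4}$. Summing over dyadic $r\ge Kh$ proves the lemma. ∎

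## IV. Persistence Analysis

### A. The stationary process

Let $\mathcal B$ be the Banach space of continuous functions $G$ on $[0,\infty)$ for which $e^tG(t)$ converges at infinity, with norm $\sup e^t|G|$. For $b\in C[0,T]$, put
$$\|b\|_T=\sup|b|/\omega_T,\qquad\omega_T(t)=e^{-t}+e^{t-T}.$$
We say that barriers $b_T$ have **ends** $(G,F)\in\mathcal B^2$ if $\|b_T-G-F(T-\cdot)\|_T\to0$ as $T\to\infty$, possibly along a sequence.

This notion is stable under changes of time and amplitude. Let $\psi$ be an increasing homeomorphism of $[0,\infty)$ with $\psi(t)-t$ convergent, and let $\sigma$ be continuous with $\sigma(t)\to1$. Then $(\sigma b_T)\circ\psi^{-1}$, on $[0,\psi(T)]$, has ends $((\sigma G)\circ\psi^{-1},F)$. Indeed, for $t\le T/3$ the term $F(T-t)$ is negligible against $e^{-t}$. For $t\ge T/3$, the map $\psi$ is a translation and $\sigma=1$, up to $o(1)$.

Let $\mathbb E_T$ denote expectation given $Z>0$ on $[0,T]$, and put
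$$\mathcal F_T(b)=\log\frac{\mathbb P(Z+b>0\text{ on }[0,T])}{\Pi(T)}.$$
If $\ell$ is a finite linear combination of values of $Z$, and $G_\ell(t)=\mathbb E[\ell Z(t)]$, the Cameron–Martin formula gives
$$\mathcal F_T(G_\ell)=\log\mathbb E_Te^\ell-\tfrac12\operatorname{Var}\ell.\tag{8}$$

**Lemma 5.** *Uniformly in $T\ge1$, the functional $\mathcal F_T$ is bounded and Lipschitz on each $\|\cdot\|_T$-ball about $0$, and $\mathcal F_T(b)\le C(1+\|b\|_T)$.*

*Proof.* Let $g(c)$ be the probability that $c+\sum_{j\ge1}\xi_j\rho^j>0$ on $(0,\tanh T]$. Dividing the series by $\rho$ shows that $g(0)=\Pi(T)$. Also $g(1)\,\mathbb P(\xi_0>1)\le\Pi(T)$. By monotonicity and log-concavity, $g(c)\le C^{1+|c|}\Pi(T)$.

For $s\ge0$ it follows that $\mathbb P(Z+s\operatorname{sech}>0)=\mathbb Eg(\xi_0+s)\le C_s\Pi(T)$. By (8), $\mathbb E_Te^{sZ(0)}\le C_s$. Time reversal and Cauchy–Schwarz then show that $\ell=Z(0)+Z(T)$ satisfies $\mathbb E_Te^{s\ell}\le C_s$ and $\mathbb E_Te^{-s\ell}\ge1/C_s$.

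Since $G_\ell\ge\omega_T$, equation (8) shows that $\mathcal F_T$ is bounded on balls. The other claims follow because $\mathcal F_T$ is concave and $\mathcal F_T(0)=0$. ∎

The next lemma shows that the conditioned process forgets its distant values. It combines the Helffer–Sjöstrand representation [20] with exponential weights of Combes–Thomas type [21].

**Lemma 6.** *Let $\Phi$ and $\Psi$ be functions of finitely many values of $Z$, at times $\le t_-$ and $\ge t_+$ respectively. Assume that they are locally Lipschitz, with gradients of at most exponential growth. Then*
$$|\operatorname{Cov}_T(\Phi,\Psi)|\le Ce^{-(t_+-t_-)/2}\big(\mathbb E_T|\nabla\Phi|_1^2\;\mathbb E_T|\nabla\Psi|_1^2\big)^{1/2},$$
*where $|\cdot|_1$ is the $\ell^1$ norm.*

*Proof.* Replace the conditioning by a weight $\exp(-\sum_iW_i(Z(t_i)))$ on a finite grid containing the given times. Here each $W_i\ge0$ is smooth and convex, with bounded second derivative. It suffices to prove the bound for such weights. One then lets the weight tend to the indicator of positivity on the grid points in $[0,T]$, and refines the grid. Strict and weak positivity have the same probability by Lemma 5.

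Let $\Sigma=(\operatorname{sech}(t_i-t_j))$, and write the weighted density as $e^{-H}$. The operator $\mathcal L=-\Delta+\nabla H\cdot\nabla$ is nonnegative in $L^2(e^{-H})$. The Helffer–Sjöstrand representation states that $\operatorname{Cov}(\Phi,\Psi)=\mathbb E[\phi\cdot\nabla\Psi]$, where the vector field $\phi$ solves
$$\mathcal L\phi_i+W_i''\phi_i+(\Sigma^{-1}\phi)_i=\partial_i\Phi .$$
Multiply by $e^{t_i}\phi_i$, sum over $i$ and take expectations. The first two terms contribute nonnegatively, so
$$\mathbb E\mathcal Q\le\mathbb E\sum_ie^{t_i}\phi_i\,\partial_i\Phi,\qquad\mathcal Q:=\sum_ie^{t_i}\phi_i(\Sigma^{-1}\phi)_i.\tag{9}$$

Put $v_i=e^{t_i/2}(\Sigma^{-1}\phi)_i$ and $f(t)=e^{t/2}\operatorname{sech}t$. Then
$$e^{t_i/2}\phi_i=\sum_jf(t_i-t_j)v_j,\qquad\mathcal Q=\frac1{2\pi}\int\operatorname{Re}\hat f\;|\hat v|^2,$$
where $\hat v$ is the Fourier transform of $\sum_jv_j\delta_{t_j}$. The function $\hat f(x)=\pi/\cosh(\pi x/2+i\pi/4)$ is integrable and has argument in $(-\pi/4,\pi/4)$. Hence $|\hat f|\le\sqrt2\operatorname{Re}\hat f$, and Cauchy–Schwarz gives
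$$e^{t_i/2}|\phi_i|\le C\mathcal Q^{1/2}\qquad\text{for every }i.$$
Inserting this in (9) yields $\mathbb E\mathcal Q\le Ce^{t_-}\mathbb E|\nabla\Phi|_1^2$. Finally, $|\phi\cdot\nabla\Psi|\le Ce^{-t_+/2}\mathcal Q^{1/2}|\nabla\Psi|_1$, and the claim follows. ∎

**Proposition 7.** *There is a continuous nondecreasing map $A:\mathcal B\to(0,\infty)$, with $A(0)=1$, such that barriers with ends $(G,F)$ satisfy*
$$\mathbb P(Z+b_T>0\text{ on }[0,T])\sim A(G)\,A(F)\,\Pi(T).$$

*Proof.* Fix a finite combination $\ell$ of values of $Z$ at nonnegative times. By (8) and Lemma 5, $\mathbb E_Te^{\pm2\ell}$ is bounded in $T$. We first show that $\mathbb E_Te^\ell$ converges.

For $0\le c\le1$, put
$$\mu=\min_{[T,T+c]}Z,\qquad I=\mathbf 1\{\mu>0\},\qquad\Psi=\min\{1,(1+\mu/\epsilon)_+\}.$$
Since $3\omega_{T+c}\ge1$ on $[T,T+c]$, Lemma 5 gives
$$\mathbb P_T(\Psi\ne I)\le e^{\mathcal F_{T+c}(3\epsilon\omega_{T+c})}-1\le C\epsilon .$$
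Lemma 6 applies to $\Psi$ after approximating $\mu$ by minima over grids, for which $|\nabla\Psi|_1\le1/\epsilon$. Hence
$$|\operatorname{Cov}_T(e^\ell,I)|\le C_\ell\big(e^{-T/2}/\epsilon+\sqrt\epsilon\big).$$
Take $\epsilon=e^{-T/3}$. Since $\mathbb E_TI$ is bounded below by (2),
$$|\mathbb E_{T+c}e^\ell-\mathbb E_Te^\ell|=\frac{|\operatorname{Cov}_T(e^\ell,I)|}{\mathbb E_TI}\le C_\ell\,e^{-T/6}.$$
So $\mathcal F_T(G_\ell)$ converges. Call the limit $\log A(G_\ell)$.

Let $\ell'$ be a second combination, and let $\ell'_T$ be its image under $t\mapsto T-t$. Then $\mathbb E[\ell\ell'_T]\to0$, and $\operatorname{Cov}_T(e^\ell,e^{\ell'_T})\to0$ by Lemma 6. Equation (8) for $\ell+\ell'_T$ proves the claim for $b_T=G_\ell+G_{\ell'}(T-\cdot)$.

The functions $G_\ell$ are dense in $\mathcal B$. Indeed, with $\rho=\tanh t$, the functions $G_\ell\cosh t$ include all combinations of $1/(1-\rho\rho')$ with $0\le\rho'<1$. The closure of these in $C[0,1]$ contains the polynomials. The uniform Lipschitz bound of Lemma 5 extends the claim to all barriers with ends. ∎

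### B. Nonstationary processes

From now on $\kappa=e^{4t}$. A continuous centered Gaussian process of unit variance has **profile** $k$ if its correlation is
$$\frac{m(\kappa)-m(\kappa')}{(\kappa-\kappa')\sqrt{m'(\kappa)m'(\kappa')}},\qquad\text{where }k(t)=2\sqrt\kappa\,m'(\kappa)>0.\tag{10}$$
Let $\bar k(t,t')$ be the mean of $k$ on $[t,t']$ with weight $e^{2s}ds$. Then minus the logarithm of (10) is
$$\Lambda_k(t,t')=\log\cosh(t'-t)-\log\bar k(t,t')+\tfrac12\log k(t)+\tfrac12\log k(t').$$
We measure differences of profiles by $[f]=\sup e^{t/4}(|f|+|f'|+|f''|)$, with the supremum taken over the common domain.

For a positive measure $\nu$, let $Y_\nu(\kappa)$ be the centered Gaussian process with covariance $\int\frac{\nu(dx)}{(x+\kappa)(x+\kappa')}$, and let $M_\nu(\kappa)$ be its variance. Then $V_\nu(t)=Y_\nu/\sqrt{M_\nu}$ has profile $k_\nu=2\sqrt\kappa\,M_\nu$.

We call $\nu$ **admissible** if it is supported in $[x_0,\infty)$ for some $x_0>-1$, and $k_\nu-1$ and its first three derivatives are $O(e^{-t/2})$ on $[0,\infty)$. The basic example is $\nu_0(dx)=\pi^{-1}\sqrt{x_+}\,dx$, for which $k_{\nu_0}=1$ and $V_{\nu_0}$ has the law of $Z$.

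**Proposition 8.** *For each admissible $\nu$ there is a map $A_\nu:\mathcal B\to(0,\infty)$ with the following property. Let $T_N\to\infty$, let $V_N$ have profile $k_N$ on $[0,T_N]$ with $[k_N-k_\nu]\to0$, and let $b_N$ have ends $(G,F)$. Then*
$$\mathbb P(V_N+b_N>0\text{ on }[0,T_N])\sim A_\nu(G)\,A(F)\,\Pi(T_N).\tag{11}$$

*Proof.* We approximate $\nu$ by measures to which Proposition 7 applies, and absorb the error into a small time change.

*Step 1: approximation.* For $L\ge2$, put
$$\nu_L=\frac L{L+x}\,\nu+\frac x{L+x}\,\nu_0 .$$
The function $E=M_\nu-M_{\nu_0}$ satisfies $|E^{(j)}(\kappa)|\le C\kappa^{-5/8-j}$ for $j\le3$. Since $x/(x+\kappa)^2=\partial_\kappa\big(\kappa/(x+\kappa)\big)$,
$$M_{\nu_L}-M_\nu=-\partial_\kappa(\kappa\bar E),\qquad\bar E=\int_0^1E\big(s\kappa+(1-s)L\big)\,ds .$$
Here $\kappa^j|\partial_\kappa^j\bar E|\le C\max(\kappa,L)^{-5/8}$ for $j\le3$. Therefore $[k_{\nu_L}-k_\nu]\le CL^{-1/16}$.

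*Step 2: the claim for $V_{\nu_L}$.* Let $\nu^\circ$ be $\nu_L$ minus the translate of $\nu_0$ by $2L$. For $y=L/x>0$ we have
$$0\le(1+y)^{-1}-\sqrt{(1-2y)_+}\le2y .$$
Also $\nu([-1,x])\le4x^2M_\nu(x)\le Cx^{3/2}$ for $x\ge1$. Hence $\nu^\circ$ is positive, and $\nu^\circ([-1,x])\le C_L\sqrt x$ for $x\ge1$. We may thus write, with independent summands,
$$(2\sqrt{\kappa+2L})^{1/2}\,Y_{\nu_L}(\kappa)=Z\Big(\frac14\log\frac{\kappa+2L}{1+2L}\Big)+G^\circ(t),$$
where $G^\circ=(2\sqrt{\kappa+2L})^{1/2}\,Y_{\nu^\circ}$.

Since $M_{\nu^\circ}=O(\kappa^{-3/2})$, the process $e^tG^\circ$ and its derivative have variance $O(e^{-2t})$. So $G^\circ$ is a Gaussian element of $\mathcal B$, and its norm has all exponential moments. Condition on $G^\circ$ and apply Proposition 7, using the stability of ends and (2). Lemma 5 justifies dominated convergence. This proves (11) for the process $V_{\nu_L}$, with $A_\nu$ replaced by some nondecreasing map $A_L:\mathcal B\to(0,\infty)$.

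*Step 3: estimates for $\Lambda=\Lambda_{k_\nu}$.* Let $t\le t'$ and $\Delta=\min(1,t'-t)$. If $[k-k_\nu]$ is small, then
$$|\Lambda_k-\Lambda|\le C\,[k-k_\nu]\,e^{-t/4}\Delta^2.\tag{12}$$
For $t'-t\ge1$ this follows from the definition. For $t'-t\le1$, use
$$\Lambda_k(t,t')=\log\cosh(t'-t)+\frac12\iint_{[t,t']^2}\partial_1\partial_2\log\bar k,\tag{13}$$
whose integrand is a locally Lipschitz function of $k\in C^2[t,t']$. Applying (12) to small translates of $k_\nu$ gives
$$|(\partial_1+\partial_2)\Lambda|\le C_1e^{-t/4}\Delta^2 .$$

We also have $\partial_2\Lambda\ge c_1\Delta$ for some $c_1>0$. For large $t'$ this holds because $\partial_2\Lambda=\tanh(t'-t)+O(e^{-t'/2}\Delta)$. That estimate follows from (13) when $t'-t\le1$. When $t'-t\ge1$, it follows from $\bar k_\nu-1=O(e^{-t'/2})$ and $\partial_2\bar k_\nu=O(e^{-t'/2})$.

For bounded $t'$, write $\partial_2\Lambda(t,t')=\int_t^{t'}\partial_1\partial_2\log\mathcal C(s,t')\,ds$, where $\mathcal C$ is the covariance of $Y_\nu$. The integrand is a positive multiple of the covariance of $1/(x+\kappa)$ and $1/(x+\kappa')$, with $\kappa=e^{4s}$, under the law proportional to $\nu(dx)/((x+\kappa)(x+\kappa'))$. It is continuous and strictly positive, so compactness gives the bound.

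*Step 4: the time change.* Put $\varphi(t)=\exp\big(K_1\int_0^te^{-s/4}ds\big)-1$. Then
$$\varphi(t')-\varphi(t)\ge\tfrac12K_1(\varphi(t)+1)\,e^{-t/4}\Delta .$$
For large $K_1$, Step 3 gives
$$\varphi(t)\partial_1\Lambda+\varphi(t')\partial_2\Lambda=(\varphi(t')-\varphi(t))\,\partial_2\Lambda+\varphi(t)(\partial_1+\partial_2)\Lambda\ge e^{-t/4}\Delta^2 .$$

Let $\psi_\delta$, $|\delta|\le1$, be the flow of the vector field $\varphi$. These maps fix $0$, are uniformly bi-Lipschitz, and move points by at most $C|\delta|$. Moreover, $\psi_\delta(t)-t$ converges as $t\to\infty$. Integrating along the flow, we get for $\delta>0$
$$\pm\big(\Lambda(\psi_{\pm\delta}t,\psi_{\pm\delta}t')-\Lambda(t,t')\big)\ge c\,\delta\,e^{-t/4}\Delta^2 .$$

By (12) and Step 1, we can choose $L=L(\delta)$ so that, for large $N$, the correlations of $V_N$ lie between those of $V_{\nu_L}\circ\psi_\delta$ and $V_{\nu_L}\circ\psi_{-\delta}$. Let $r_N$ be the probability in (11) divided by $A(F)\Pi(T_N)$. Slepian's inequality, Step 2 and (2) give
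$$e^{-C\delta}A_L(G\circ\psi_{-\delta})\le\liminf r_N\le\limsup r_N\le e^{C\delta}A_L(G\circ\psi_\delta),\tag{14}$$
where $C$ does not depend on $L$.

*Step 5: conclusion.* For $s\in\mathbb R$, put $G_s=G+se^{-t}$ and
$$\underline A(s)=\liminf_{T\to\infty}\mathbb P(V_\nu+G_s>0\text{ on }[0,T])/\Pi(T).$$
Inequality (14) applies to $V_N=V_\nu$ as well, so $\underline A$ is positive and finite. It is log-concave, hence continuous.

Fix $s>0$. For small $\delta$ we have $G\circ\psi_\delta\le G_s\circ\psi_{-\delta}$ and $G_{-s}\circ\psi_\delta\le G\circ\psi_{-\delta}$. Using (14) for both $V_N$ and $V_\nu$, we obtain
$$e^{-2C\delta}\underline A(-s)\le\liminf r_N\le\limsup r_N\le e^{2C\delta}\underline A(s).$$
Let $\delta\to0$ and then $s\to0$. This proves (11) with $A_\nu(G)=\underline A(0)$. ∎

**Infinite barriers.** Formula (11) remains true for nonnegative barriers that tend to $+\infty$ at the endpoints, provided that $b_N\wedge B$ has ends $(G\wedge B,F\wedge B)$ for every $B>0$. The factors are then the increasing limits of the truncated ones.

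To see this, note that for large $B$ and $N$ the set $\{b_N>B\}$ lies in $J=[0,1]\cup[T_N-1,T_N]$. Since $\Lambda_{k_N}\le C(t'-t)^2$, we have $\mathbb E\sup_J|V_N|\le C$. Association gives
$$\mathbb P(V_N+b_N\wedge B>0)\ge\mathbb P(V_N>-B\text{ on }J)\,\mathbb P(V_N+b_N>0)\ge(1-C/B)\,\mathbb P(V_N+b_N>0).$$
Thus the limits are finite and (11) extends. In particular, $A_*=A(1/\sinh)$ exists in $(0,\infty)$.

## V. Derivation of the Limit Law

Let $K_N$ be the least positive integer $K$ for which the conclusion of Lemma 4 holds. This sequence is tight. By Skorokhod's theorem, every subsequence has a further subsequence along which we may assume that $K_N$ and all the $\zeta_j^N,\gamma_j^N,\eta_j$ converge almost surely. We fix such a realization, and constants may now depend on it. It suffices to prove the theorems along this subsequence.

### A. Proof of Theorem 1

We treat the first term of $Y$ as part of the barrier. By symmetry we may take $\eta_1>0$. Let $\sigma_N^2(\theta)$ be the variance of the remaining terms, and let $V_N$ be their sum divided by $\sigma_N$. The covariance of that sum is $a$ times the divided difference of
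$$R(\theta)=\frac1a\Big(1+\theta\hat s(\theta)-\frac{\lambda_1\eta_1^2}{n(\lambda_1-\theta)}\Big).$$
The function $R$ increases on $(-\infty,\lambda_2)$ from the value $D(0)=o(1)$.

Introduce the variables
$$\kappa=e^{4t}=\frac4{h^2}\,\frac{\lambda_--\theta}{\lambda_+-\theta}+c_N,\qquad m=\frac2h\,\frac{1-R}{1+R},$$
with $c_N$ chosen so that $\kappa=1$ at $\theta=\lambda_1$. Then $c_N\to1+\zeta_1$. The whole path corresponds to $0<t<T_N$, where $e^{4T_N}=4/h^2+c_N$.

Expression (10) is invariant under Möbius changes of either variable. Hence $V_N$, extended continuously to $[0,T_N]$, has profile $k_N=2\sqrt\kappa\,dm/d\kappa$.

*Large $t$.* For a large fixed $t_0$ and $t_0\le t\le T_N$, we have $\theta=z(\rho)$ with $\rho=\tanh u\in[0,1-K_Nh]$. In this range
$$\kappa-c_N=\frac4{h^2}\Big(\frac{1-\rho}{1+\rho}\Big)^2,\qquad\frac h{1-\rho}\asymp e^{-2t},\qquad u=T_N-t+O(e^{-4t}),$$
and
$$R=\rho+D(\rho)-\frac{\gamma_1^N\eta_1^2h^3\rho}{(1-\rho)^2+h^2\zeta_1^N\rho}.$$
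By (5), $(R-\rho)/(1-\rho)$ and its first four $t$-derivatives are $O(e^{-t/2})$. The same then holds for $m/\sqrt\kappa-1$. Uniformly in $N$, we obtain
$$\partial_t^j(k_N-1)=O(e^{-t/2})\quad(j\le3),\qquad\sigma_N^2=\big(1+O(e^{-t/2})\big)\sinh^2u.\tag{15}$$

*Bounded $t$.* Write $\theta=\lambda_--ah^2y$, so that $y\to\kappa-1-\zeta_1$ smoothly on compact sets. Then
$$h\sigma_N^2=\sum_{j\ge2}\frac{\gamma_j^N\eta_j^2}{(\zeta_j^N+y)^2}.$$
At a large fixed point $y_0$, this sum is eventually at most $Cy_0^{-1/2}$, by (15). So the terms with $\zeta_j^N>y_0$ contribute $O(y_0^{-1/2})$, uniformly in $y\ge-y_0/2$. The remaining terms are bounded in number and converge. Therefore $h\sigma_N^2\to M_\nu(\kappa)$ locally uniformly with all derivatives, where
$$\nu=\sum_{j\ge2}\gamma_j\eta_j^2\,\delta_{\zeta_j-\zeta_1-1}.$$

Since $aR'=\sigma_N^2$ and $d\theta/d\kappa\sim-ah^2$, the function $1-R$ and its $\kappa$-derivatives are $O(h)$ on compact sets. Hence $dm/d\kappa\to M_\nu$ with all derivatives. Together with (15), this shows that $\nu$ is admissible and that $[k_N-k_\nu]\to0$.

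*The barrier.* Fix $c>0$ and condition on $\xi_1$. If $\xi_1<0$, then $c+Y$ is negative near $\lambda_1$. If $\xi_1>0$, the event $c+Y>0$ is the event $V_N+b_N>0$, where
$$b_N=\frac{\sqrt{\lambda_1}\,\eta_1\xi_1}{\sqrt n\,(\lambda_1-\theta)\,\sigma_N}+\frac c{\sigma_N}.$$
The first term is $O(e^{-3t})$ for $t\ge t_0$. For bounded $t$ it is $(1+o(1))\,\xi_1G_1$, where
$$G_1(t)=\frac{\sqrt{\gamma_1}\,\eta_1}{(\kappa-1)\sqrt{M_\nu(\kappa)}}.$$
The second term is $O(h^{1/2})$ for bounded $t$, and is given by (15) otherwise. Thus $b_N\wedge B$ has ends $\big((\xi_1G_1)\wedge B,\,(c/\sinh)\wedge B\big)$.

By Proposition 8 for infinite barriers, the conditional probability divided by $\Pi(T_N)$ tends to $A_\nu(\xi_1G_1)A(c/\sinh)$. This ratio is nondecreasing and log-concave in $\xi_1$, with positive finite limits at $\xi_1=1$ and $\xi_1=2$. It is therefore at most $Ce^{C\xi_1}$, and we may integrate over $\xi_1$. With $I=(-\infty,\lambda_1)$, this gives
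$$q(c)\sim\bar A\;A(c/\sinh)\,\Pi(T_N),\qquad\bar A=\mathbb E\big[A_\nu(\xi_1G_1);\,\xi_1>0\big]\in(0,\infty).\tag{16}$$

*Identification of the limit.* Apply the same argument to $V_\nu$ with the barrier $\xi_1G_1$ alone. It shows that the probability in (1) is asymptotic to $\bar A\,\Pi(T)$, where $e^{4T}=K+1+\zeta_1$. By (2), the limit $\Xi$ exists and equals $c_0\bar A$.

Now (16) gives $q(1)\sim A_*\Xi\,(h/2)^{3/16}$. It also gives $q(1/2)\asymp h^{3/16}\gg n^{-1/4}$. Lemma 3 yields the stated convergence.

*Unbounded support.* The measure $\nu$ does not involve $\eta_1$, while $G_1$ is positive and proportional to $\eta_1$. By association, for every $t_1>0$,
$$A_\nu(\xi_1G_1)\ge\mathbb P\big(V_\nu+\xi_1G_1>0\text{ on }(0,t_1]\big)\;\liminf_{T\to\infty}\frac{\mathbb P(V_\nu>0\text{ on }[t_1,T])}{\Pi(T)}.$$
The first factor tends to $1$ as $\eta_1\to\infty$.

For the second factor, note that $V_\nu(t_1+\cdot)$ has profile $k_\nu(t_1+\cdot)$, and $[k_\nu(t_1+\cdot)-1]\to0$ as $t_1\to\infty$. Proposition 8 for $\nu_0$ shows that the numerator is asymptotic to $\Pi(T-t_1)$ whenever $t_1$ and $T-t_1$ both tend to infinity. So the second factor is at least $\frac12e^{3t_1/8}$ for large $t_1$.

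Hence $\Xi\to\infty$ as $|\eta_1|\to\infty$ with the other variables fixed. Since $\eta_1$ is normal and independent of those variables, $\Xi$ has unbounded support. ∎

### B. Proof of Theorem 2

Here we keep the first term in the process, so that $R=\rho+D$ and $\sigma_N^2=\tau-1$. Let $\tanh T_N$ be the value of $\rho$ at which $\tau=\tau_N$. By (3)–(5) and $h\tau_N\to0$, this value exists for large $N$, and $\tau_N\sim\cosh^2T_N$.

Put $t=T_N-\operatorname{artanh}\rho$ and $m=e^{2T_N}(1-R)/(1+R)$. Again $\kappa=e^{4t}$ is a Möbius function of $\theta$. The computation leading to (15) now gives $[k_N-1]=O((h\tau_N)^{1/4})$. The barrier is $c(1+o(1))/\sinh(T_N-t)$, uniformly in $t$.

Proposition 8 for $\nu_0$, in its form for infinite barriers, gives
$$q(c)\sim A(c/\sinh)\,\Pi(T_N)\sim A(c/\sinh)\,c_0\,(4\tau_N)^{-3/16}.$$
Since $\tau_N=o(n)$, Lemma 3 applies and completes the proof. ∎

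## VI. Summary and Future Work

For independent standard normal return rates, we have counted the assets that stay long while the investment concentration is raised. When $p/N\to\alpha\in(1,\infty)$, the count is self-averaging and proportional to $N\tau^{-3/16}$ for $1\ll\tau\ll N^{1/3}$. Over the whole path it is of order $N^{15/16}$ and remains random in the limit. The scenario ratio then enters only through the factor $(1-\alpha^{-1/2})^{1/8}$. When $p-N\ge0$ is fixed, the corresponding scales are $N$ and $N^{13/16}$.

Several questions remain open. The constant $A_*$ and the variable $\Xi$ are given as limits, and we have no closed form for either. We have not treated $p<N$, or the range $1\ll p-N\ll N$. Finally, Section III uses rotation invariance and the explicit eigenvalue density, so non-normal or correlated return rates would need a different reduction.
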